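\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\calclayout

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\co}{\mathrm{co\,}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title[No asymptotic variational characterisation]{Under-relaxed projection cycles in $\R^3$ have no asymptotic variational characterisation}
\author{Claude}
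\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The limit cycles of cyclic projections onto $m\geq 3$ convex sets have no variational characterisation. De Pierro conjectured that the $\eps$-under-relaxed cycles converge to a least squares solution as $\eps\downarrow0$, and Cominetti, Roshchina and Williamson found a counterexample. The cycles in their example still minimise an objective that depends on $\eps$. We show that in general no such objectives exist, even asymptotically. Given any functions $\Phi_\eps$ that attain their minima on products of compact convex sets, we construct three compact convex sets in $\R^3$ for which, along a sequence $\eps\downarrow0$, the $\eps$-cycle is unique and lies at distance at least $1$ from some minimiser of $\Phi_\eps$. We also determine how well the minimisers of an objective can approximate the cycles up to translation. In dimension at least three, least squares has the smallest possible worst-case relative error for every $\eps\in(0,1]$ and $m\ge3$. For the unrelaxed method this error is exactly $\cos(\pi/m)$.
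\end{abstract}

\maketitle

\section{Introduction}

Let $C_1,\dots,C_m$ be nonempty compact convex subsets of a real Hilbert space $\HH$ with norm $|\cdot|$. The method of cyclic projections looks for a common point of these sets by applying the projections $\Pi_{C_1},\dots,\Pi_{C_m}$ in turn. When there is no common point, the iterates approach a cycle \cite{GPR}. For two sets the cycles are the pairs that minimise $|x_1-x_2|$ over $C_1\times C_2$ (see \cite{CG}). For $m\geq3$ and $\dim\HH\geq2$, Baillon, Combettes and Cominetti \cite{BCC12} proved that no function on $\HH^m$ has the cycles as its minimisers over $C_1\times\dots\times C_m$ for every choice of the sets.

Under-relaxation offers a way to recover a variational description in the limit. For $\eps\in(0,1]$, replace each projection by the map $u\mapsto u+\eps(\Pi_{C_j}(u)-u)$. The iterates then approach an \emph{$\eps$-cycle} $\bu=(u_1,\dots,u_m)$, that is, a solution of
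\begin{equation}\label{eq:cycle}
u_j=u_{j-1}+\eps(w_j-u_{j-1}),\qquad w_j=\Pi_{C_j}(u_{j-1}),
\end{equation}
with indices taken modulo $m$. As in \cite{CRW}, we call $\bw=(w_1,\dots,w_m)$ the \emph{support} of the cycle. The support determines the cycle, and the two coincide when $\eps=1$. De Pierro \cite{DP} conjectured that the $\eps$-cycles reached from a fixed starting point converge, as $\eps\downarrow0$, to a point of the least squares set
$$
S=\argmin_{u\in\HH}\sum_{j=1}^m d(u,C_j)^2 .
$$
Positive results, which also cover unbounded sets, are known for affine subspaces of $\R^n$ \cite{CEG}, for translates of regular subspaces \cite{BE}, and under a stability condition \cite{BCC14}. Cominetti, Roshchina and Williamson \cite{CRW} disproved the conjecture with three sets in $\R^3$ whose unique $\eps$-cycle oscillates along the segment $S$. Their example does not, however, rule out a variational description that depends on $\eps$.

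\begin{example}\label{ex:CRW}
In \cite{CRW} the first two sets are vertical segments $\{a\}\times[-1,1]$ and $\{b\}\times[-1,1]$, and $C_3\subseteq\R^2\times[-1,1]$. By \cite[\S3 and \S4]{CRW}, a triple in $C_1\times C_2\times C_3$ is a support exactly when its points have equal heights and the third lies above the point of the planar shadow of $C_3$ nearest to $\frac{(1-\eps)a+b}{2-\eps}$. For $\eps\in(0,1)$ these are the minimisers of
$$
\Phi_\eps(\bx)=(1-\eps)|x_1-x_3|^2+|x_2-x_3|^2 .
$$
Thus a weighted sum of squares follows every oscillation of these cycles.
\end{example}

This suggests correcting the least squares objective by terms that depend on $\eps$, so that its minimisers follow the cycles up to an error that vanishes with $\eps$. Such an asymptotic characterisation would contradict neither \cite{BCC12} nor \cite{CRW}. Our first goal is to show that it does not exist.

A \emph{box} is a product of $m$ nonempty compact convex sets. An \emph{objective} is a function $\Phi:\HH^m\to\R$ that attains its minimum on every box. Every lower semicontinuous function is an objective, but we assume no regularity. Since every box contains a support, attainment is a necessary condition for describing the cycles. For $\bx\in\HH^m$ we define the norm, the \emph{barycentre} and the \emph{shape} by
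\begin{equation}\label{eq:norm}
\|\bx\|^2=\frac1m\sum_{j}|x_j|^2,\qquad \bar x=\frac1m\sum_j x_j,\qquad \tilde\bx=(x_1-\bar x,\dots,x_m-\bar x).
\end{equation}
The third coordinate $z$ of a point of $\R^3$ is called its \emph{height}.

\begin{theorem}\label{thm:position}
Let $(\Phi_\eps)_{\eps\in(0,1]}$ be any family of objectives on $(\R^3)^3$. There exist compact convex sets $C_1,C_2,C_3\subseteq\R^2\times[-1,1]$ with $S=\{(0,0)\}\times[-1,1]$, a sign $h\in\{-1,1\}$ and a sequence $\eps_n\downarrow0$ with the following properties.
\begin{itemize}
\item[(i)] For every $n$ the $\eps_n$-cycle is unique. The cycle and its support lie in the plane $z=(-1)^nh$.
\item[(ii)] For every even $n$, the function $\Phi_{\eps_n}$ has a minimiser over $C_1\times C_2\times C_3$ whose barycentre is at distance at least $1$ from that plane. In particular, this minimiser is at distance at least $1$ from the cycle and from its support.
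\end{itemize}
\end{theorem}

The sets do not depend on $n$, so the theorem excludes even a characterisation whose rate of convergence varies with the sets. By (i) they are counterexamples to de Pierro's conjecture, although unlike \cite{CRW} we claim uniqueness only along a sequence. The constant $1$ cannot be increased, and the sequence cannot be replaced by all small $\eps$ (Remarks \ref{rem:one} and \ref{rem:seq}).

Theorem \ref{thm:position} concerns the position of a cycle. Its shape is better behaved, since for given sets and $\eps$ all the supports have the same shape. We may therefore ask how accurately an objective can predict this shape. The natural candidate is the least squares objective
$$
V(\bx)=\|\tilde\bx\|^2=\min_{u\in\HH}\frac1m\sum_j|x_j-u|^2 .
$$
Its minimisers over the box are the tuples $(\Pi_{C_j}(s))_j$ with $s\in S$. Such a tuple has barycentre $s$, and by strict convexity its shape does not depend on $s$. Our second result shows that no objective does better in the worst case.

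\begin{theorem}\label{thm:shape}
Let $\dim\HH\geq3$, $m\geq3$ and $\eps\in(0,1]$, and set
$$
\rho=\frac{\eps\cos(\pi/m)}{\sqrt{\eps^2+4(1-\eps)\sin^2(\pi/m)}} .
$$
\begin{itemize}
\item[(i)] On every box, each minimiser $\bx$ of $V$ and each support $\bw$ of an $\eps$-cycle satisfy $\|\tilde\bx-\tilde\bw\|\leq\rho\|\tilde\bw\|$.
\item[(ii)] For every objective $\Phi$ and every $r\in[0,\rho)$, there is a product of $m$ line segments with a minimiser $\bx$ of $\Phi$ and a support $\bw$ of an $\eps$-cycle such that $\|\tilde\bx-\tilde\bw\|>r\|\tilde\bw\|$.
\end{itemize}
\end{theorem}

For $\eps=1$ we get $\rho=\cos(\pi/m)$. In dimension at least three this is a sharp quantitative form of the theorem of \cite{BCC12}: the best possible relative error is $\frac12$ for three sets and tends to $1$ as $m\to\infty$. We also obtain the exact constant when each set has its own relaxation parameter (Remark \ref{rem:unequal}).

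The proofs draw on several earlier ideas. The skew operator of \S\ref{sec:shapes} is a relaxed and weighted version of the one used for $\eps=1$ by Alwadani, Bauschke, Revalski and Wang \cite{ABRW}. Lifting planar cycles to prescribed heights is the idea of \cite{CRW}. Here it turns an arbitrarily small horizontal error into a large vertical one. Closed improvement paths are a classical obstruction to potentials in games \cite{MS} and to utility functions in consumer theory \cite{HR}. The tangential step in \S\ref{sec:shape} is related to the polygonal spiral of \cite{BCC12}.

In \S\ref{sec:shapes} we describe the supports by a system of inequalities. Section \ref{sec:planar} contains a planar construction, which is lifted in \S\ref{sec:position} to prove Theorem \ref{thm:position}. Theorem \ref{thm:shape} is proved in \S\ref{sec:shape}.

\section{Cycles and their shapes}\label{sec:shapes}

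In this section and in \S\ref{sec:shape}, the $j$-th equation of \eqref{eq:cycle} may have its own parameter $\eps^{(j)}\in(0,1]$. Put
$$
\tau_j=\frac{\eps^{(j)}}{2-\eps^{(j)}},\qquad \alpha_j=\frac{\tau_j}{\tau_1+\dots+\tau_m},
$$
and use the weights $\alpha_j$ in place of $\frac1m$ in \eqref{eq:norm} and in $V$. Thus $\langle\bx,\by\rangle=\sum_j\alpha_j\langle x_j,y_j\rangle$. For equal parameters nothing changes.

Let $E=\{\bg\in\HH^m:\bar g=0\}$ be the space of shapes. For $\bg\in E$, let $K\bg\in E$ be the shape of the tuple with components
$$
\sum_{l<j}\tau_lg_l-\sum_{l>j}\tau_lg_l,\qquad j=1,\dots,m.
$$
For $\bg,\by\in E$ we have $\langle K\bg,\by\rangle=\sum_{j,l}\mathrm{sign}(j-l)\,\alpha_j\tau_l\langle g_l,y_j\rangle$. Since $\alpha_j\tau_l=\alpha_l\tau_j$, the operator $K$ is skew, and so $I+K$ is invertible on $E$. Using $\sum_l\tau_lg_l=0$ for the case $j=m$, we see that $K\bg$ is the unique element of $E$ with
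\begin{equation}\label{eq:K}
(K\bg)_{j+1}-(K\bg)_j=\tau_jg_j+\tau_{j+1}g_{j+1}\qquad\text{for all $j$ modulo $m$}.
\end{equation}
Define the linear map $G:\HH^m\to E$ by
$$
G(\bw)=(I+K)^{-1}\tilde\bw .
$$
By \eqref{eq:K}, $\bg=G(\bw)$ is the unique element of $E$ with
\begin{equation}\label{eq:G}
w_{j+1}-(1+\tau_{j+1})g_{j+1}=w_j-(1-\tau_j)g_j\qquad\text{for all $j$ modulo $m$}.
\end{equation}
Since $K$ is skew, it also satisfies
\begin{equation}\label{eq:skew}
\langle\bg,\bw\rangle=\langle\bg,\tilde\bw\rangle=\|\bg\|^2,\qquad \|\tilde\bw\|^2=\|\bg\|^2+\|K\bg\|^2 .
\end{equation}

\begin{proposition}\label{prop:support}
A tuple $\bw\in C_1\times\dots\times C_m$ is the support of a cycle if and only if $\bg=G(\bw)$ satisfies
\begin{equation}\label{eq:VI}
\langle g_j,v-w_j\rangle\geq0\qquad\text{for all $v\in C_j$ and all $j$}.
\end{equation}
The cycle is then $u_j=w_j-(1-\tau_j)g_j$. A support always exists. Any two supports $\bw,\by$ have the same shape, and $\langle g_j,y_j-w_j\rangle=0$ for all $j$.
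\end{proposition}

\begin{proof}
Given a cycle with support $\bw$, set $g_j=(w_j-u_{j-1})/(1+\tau_j)$. Since $\eps^{(j)}(1+\tau_j)=2\tau_j$, we have $u_j-u_{j-1}=2\tau_jg_j$. Summing over $j$ gives $\bg\in E$. Moreover
\begin{equation}\label{eq:u}
u_{j-1}=w_j-(1+\tau_j)g_j,\qquad u_j=w_j-(1-\tau_j)g_j ,
\end{equation}
so \eqref{eq:G} holds and $\bg=G(\bw)$. The equality $w_j=\Pi_{C_j}(u_{j-1})$ is equivalent to the $j$-th condition in \eqref{eq:VI}.

Conversely, let $\bg=G(\bw)$ satisfy \eqref{eq:VI} and define $u_j$ by the second formula in \eqref{eq:u}. The first formula follows from \eqref{eq:G}, and together they give \eqref{eq:cycle}.

The solutions of \eqref{eq:VI} are the fixed points of the continuous map $\bw\mapsto(\Pi_{C_j}(w_j-G_j(\bw)))_j$ on the box, so one exists by Schauder's theorem. If $\bw$ and $\by$ are two solutions, adding their inequalities gives $\langle G(\bw-\by),\bw-\by\rangle\leq0$. By \eqref{eq:skew} we get $G(\bw)=G(\by)$ and hence $\tilde\bw=\tilde\by$. Applying \eqref{eq:VI} to both supports now shows that $\langle g_j,y_j-w_j\rangle=0$.
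\end{proof}

We identify the plane with $\CC$ and write $a^*$ for the complex conjugate, so that $\langle a,b\rangle=\re(a^*b)$.

\begin{proposition}\label{prop:norm}
Let $m\geq3$ and let $\sigma>0$ be the unique solution of
\begin{equation}\label{eq:sigma}
\sum_{j=1}^m\arctan\frac{\tau_j}{\sigma}=\pi .
\end{equation}
Then $\|K\bg\|\leq\sigma\|\bg\|$ on $E$. For $\HH=\CC$ there is $\bq\in E$ with $\|\bq\|=1$ and $K\bq=i\sigma\bq$. If all the parameters equal $\eps$, then
\begin{equation}\label{eq:equal}
\sigma=\frac{\eps}{2-\eps}\cot\frac\pi m ,
\end{equation}
and we may take $q_j=\omega^j$ with $\omega=e^{-2\pi i/m}$.
\end{proposition}

\begin{proof}
The left side of \eqref{eq:sigma} decreases strictly from $m\pi/2$ to $0$, so $\sigma$ is well defined. For $\HH=\CC$ the operator $K$ is skew-Hermitian and has real coefficients. Its eigenvalues therefore have the form $\pm is$ with $s\geq0$, and its norm is the largest such $s$. By \eqref{eq:K}, the equation $K\bq=is\bq$ on $E$ is equivalent to
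$$
(s+i\tau_{j+1})q_{j+1}=(s-i\tau_j)q_j\qquad\text{for all $j$ modulo $m$}.
$$
Summing over $j$ shows that every solution of this recurrence lies in $E$. A nonzero solution exists if and only if $\prod_j\frac{s-i\tau_j}{s+i\tau_j}=1$. For $s>0$ this means that $\sum_j\arctan(\tau_j/s)$ is a multiple of $\pi$, and the largest such $s$ is $\sigma$. The bound for a general $\HH$ follows by applying the scalar bound to each coordinate in an orthonormal basis.

For equal parameters, \eqref{eq:sigma} reads $\arctan(\tau_1/\sigma)=\pi/m$, and the recurrence becomes $q_{j+1}=\omega q_j$.
\end{proof}

\section{The planar construction}\label{sec:planar}

In this section $\HH=\CC$, $m=3$, $\omega=e^{-2\pi i/3}$, and all the parameters equal $\eps$. We write $G^\eps$ for $G$. By Proposition \ref{prop:norm} and complex conjugation, $K$ multiplies the triples $(\omega^j)_j$ and $(\omega^{2j})_j$ by $i\sigma$ and $-i\sigma$. Hence
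\begin{equation}\label{eq:modes}
w_j=a_0+a_1\omega^j+a_2\omega^{2j}\quad\Longrightarrow\quad
G_j^\eps(\bw)=\frac{a_1\omega^j}{1+i\sigma}+\frac{a_2\omega^{2j}}{1-i\sigma}.
\end{equation}

We first show that an exact characterisation fails in every neighbourhood of a suitably oriented equilateral triangle.

\begin{proposition}\label{prop:loop}
Let $\eps\in(0,1]$ and $p\in\CC\setminus\{0\}$, and let $U$ be a neighbourhood of $(p\omega^j)_j$ in $\CC^3$. For every function $\Psi:U\to\R$ there exist $\bv,\by\in U$ such that
$$
\Psi(\by)\leq\Psi(\bv)\qquad\text{and}\qquad\langle G^\eps_j(\bv),y_j-v_j\rangle>0\quad\text{for }j=1,2,3.
$$
\end{proposition}

\begin{proof}
The map $G^\eps$ is complex linear, so after a rotation and a scaling we may assume that $p=1+i\sigma$. Set $\mu=1/(1+\sigma^2)$ and $f(t)=\frac\mu2(\sigma\sin2t-\cos2t)$. For small $\delta>0$, consider the $2\pi$-periodic curve
$$
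v_j(t)=\omega^j\big(1+i\sigma+2i\delta\cos t_j+\delta^2f(t_j)\big),\qquad t_j=t-\tfrac{2\pi j}{3}.
$$
Since $e^{it_j}=\omega^je^{it}$, we have $2\omega^j\cos t_j=e^{it}\omega^{2j}+e^{-it}$. Therefore \eqref{eq:modes} gives, uniformly in $t$,
$$
G_j^\eps(\bv(t))=\omega^j\big(1+i\delta\mu(1+i\sigma)e^{it_j}\big)+O(\delta^2).
$$
On the other hand, $\dot v_j(t)=\omega^j\big(-2i\delta\sin t_j+\delta^2\dot f(t_j)\big)$. It follows that
\begin{align*}
\langle G^\eps_j(\bv(t)),\dot v_j(t)\rangle
&=\delta^2\big(\dot f(t_j)-2\mu\sin t_j\,(\cos t_j-\sigma\sin t_j)\big)+O(\delta^3)\\
&=\delta^2\mu\sigma+O(\delta^3).
\end{align*}
Fix $\delta$ so small that the curve lies in $U$ and this expression is at least $\delta^2\mu\sigma/2$. For a large integer $N$, the points $\bv^l=\bv(2\pi l/N)$ then satisfy
$$
\langle G_j^\eps(\bv^l),v_j^{l+1}-v_j^l\rangle>0\qquad\text{for all $j$ and $l$}.
$$
As $\bv^N=\bv^0$, there is an index $l$ with $\Psi(\bv^{l+1})\leq\Psi(\bv^l)$. Take $\bv=\bv^l$ and $\by=\bv^{l+1}$.
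\end{proof}

Because this failure is local, we can place infinitely many copies of it in a single triple of sets.

\begin{proposition}\label{prop:base}
Let $\Psi_k:\CC^3\to\R$, $k\geq1$, be arbitrary functions. There exist compact convex sets $D_1,D_2,D_3\subseteq\CC$ and triples $\bv^k,\by^k\in D_1\times D_2\times D_3$ such that, with $\bg^k=G^{1/k}(\bv^k)$, the following hold for all $j$ and $k$:
\begin{itemize}
\item[(a)] $\by^k\neq\bv^k$ and $\Psi_k(\by^k)\leq\Psi_k(\bv^k)$;
\item[(b)] $\langle g^k_j,v-v_j^k\rangle>0$ for all $v\in D_j\setminus\{v_j^k\}$;
\item[(c)] the points $\omega^j,v_j^1,v_j^2,\dots$ are distinct and $v_j^k\to\omega^j$;
\item[(d)] $\omega^j\in D_j$ and $\langle\omega^j,v-\omega^j\rangle\geq0$ for all $v\in D_j$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\sigma_k$ be the value of \eqref{eq:equal} for $\eps=1/k$ and $m=3$, and put $\sigma_\infty=0$. Define $\theta_k$ and $p_k$ by
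$$
\sinh2\theta_k=\sigma_k,\qquad p_k=\cosh\theta_k+i\sinh\theta_k .
$$
The numbers $\theta_k<1$ decrease strictly to $\theta_\infty=0$. We have $p_k^2=1+i\sigma_k$, so $1\leq|p_k|^2\leq2/\sqrt3$. By \eqref{eq:modes}, $G^{1/k}$ maps $(p_k\omega^j)_j$ to $(\omega^j/p_k)_j$. For all $k$ and $l$, including $l=\infty$,
\begin{equation}\label{eq:hyperbola}
\Big\langle\frac{\omega^j}{p_k},p_l\omega^j-p_k\omega^j\Big\rangle
=\frac{\cosh(\theta_k-\theta_l)-1}{|p_k|^2}\geq\frac{(\theta_k-\theta_l)^2}{4}.
\end{equation}

For finite $k$ let $\eta_k=\frac1{40}\min_{l\neq k}(\theta_k-\theta_l)^2>0$, and put $\eta_\infty=0$. Let $U_k$ be the set of triples $\bv$ such that
$$
|v_j-p_k\omega^j|<\eta_k\quad\text{and}\quad|G_j^{1/k}(\bv)-\omega^j/p_k|<\eta_k\qquad\text{for }j=1,2,3.
$$
Proposition \ref{prop:loop} provides $\bv^k,\by^k\in U_k$ that satisfy (a) and $\langle g_j^k,y_j^k-v_j^k\rangle>0$ for all $j$. Set
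$$
D_j=\co\big(\{v_j^k,y_j^k:k\geq1\}\cup\{\omega^j\}\big).
$$
Both sequences converge to $\omega^j$, so $D_j$ is compact.

Fix $k$. Let $v$ be $v_j^l$ or $y_j^l$ with $l\neq k$, or let $v=\omega^j$ and $l=\infty$. Then $|v-p_l\omega^j|\leq\eta_l$ and $|v-v_j^k|\leq3$, so \eqref{eq:hyperbola} yields
$$
\langle g_j^k,v-v_j^k\rangle\geq\frac{(\theta_k-\theta_l)^2}{4}-(\eta_k+\eta_l)-3\eta_k\geq\frac{(\theta_k-\theta_l)^2}{8}>0 .
$$
Thus the affine function $\langle g_j^k,\cdot-v_j^k\rangle$ vanishes at $v_j^k$ and is positive at all the other points that generate $D_j$. This proves (b) and (c). Since $g_j^k\to\omega^j$, property (d) follows from (b) by letting $k\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:position}}\label{sec:position}

Write $\R^3=\CC\times\R$ and let $x'\in\CC$ be the horizontal part of $x\in\R^3$. We use the same notation for tuples. The plan is to minimise over three cylinders, and then to shrink the cylinders so that the minimisers remain feasible while the cycles are forced to the opposite end.

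\subsection*{Minimisers over cylinders}
For $\bv\in\CC^3$ set
$$
\Psi_k(\bv)=\min\big\{\Phi_{1/k}\big((v_1,z_1),(v_2,z_2),(v_3,z_3)\big):z_1,z_2,z_3\in[-1,1]\big\}.
$$
The minimum exists because it is taken over a box. Apply Proposition \ref{prop:base} to these functions and let $Z_j=D_j\times[-1,1]$.

For each $k$ there is a minimiser $\bc^k$ of $\Phi_{1/k}$ over $Z_1\times Z_2\times Z_3$ with
\begin{equation}\label{eq:miss}
(\bc^k)'\neq\bv^k .
\end{equation}
Indeed, if some minimiser lies above $\bv^k$, then by (a) another one lies above $\by^k$.

\subsection*{Choice of a subsequence}
Choose an infinite set of indices along which $\bc^k$ converges to some $\bc^\infty$, and along which the heights of the barycentres $\bar c^k$ are either all nonpositive or all positive. Put $h=1$ in the first case and $h=-1$ in the second. Each of these barycentres is at distance at least $1$ from the plane $z=h$.

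By (c), at most three indices $k$ satisfy $v_j^k=(c_j^\infty)'$ for some $j$, and we discard them. Among the remaining indices, say that $k$ \emph{hits} $l$ if $(c_j^k)'=v_j^l$ for some $j$. By (c), each index hits at most three indices. Each index $l$ is hit by only finitely many, because $(c_j^k)'\to(c_j^\infty)'\neq v_j^l$. We can therefore choose $k_1<k_2<\cdots$ inductively so that none of these indices hits another. Put $\eps_n=1/k_n$.

\subsection*{The sets}
Let $w_j^n=(v_j^{k_n},(-1)^nh)$ and define
$$
A_j=\{w_j^n,\,c_j^{k_n}:n\geq1\}\cup\{c_j^\infty,\,(\omega^j,1),\,(\omega^j,-1)\},\qquad C_j=\co A_j .
$$
Each $A_j$ is a compact subset of $Z_j$, and hence so is $C_j$.

We first compute $S$. By (d), for $|z|\leq1$ the projection of $(0,z)$ onto $C_j$ is $(\omega^j,z)$. The mean of these projections is $(0,z)$, so the gradient of $\sum_jd(\cdot,C_j)^2$ vanishes there and $(0,z)\in S$. Conversely, let $s\in S$. All the minimisers of $V$ have the same shape, so $s+(\omega^j,0)\in C_j$ for each $j$. By (d) we get $\langle\omega^j,s'\rangle\geq0$ for $j=1,2,3$, which forces $s'=0$. Also, the height of $s$ lies in $[-1,1]$. Thus $S=\{0\}\times[-1,1]$.

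\subsection*{The cycles}
Fix $n$ and write $k=k_n$. The triple $\bw^n$ is horizontal, so $G_j^{\eps_n}(\bw^n)=(g_j^k,0)$. By (b) and Proposition \ref{prop:support}, it supports an $\eps_n$-cycle, and this cycle lies in the plane $z=(-1)^nh$.

To prove uniqueness, use \eqref{eq:miss} to choose $j$ with $(c_j^k)'\neq v_j^k$. By (c) and the choice of the subsequence, $w_j^n$ is the only point of $A_j$ above $v_j^k$. By (b), the function $x\mapsto\langle g_j^k,x'-v_j^k\rangle$ is positive on the rest of $A_j$. Its only zero in $C_j$ is therefore $w_j^n$. Proposition \ref{prop:support} now shows that every support has the same $j$-th point as $\bw^n$ and the same shape, so it equals $\bw^n$. This proves (i).

Finally, $\bc^{k_n}$ belongs to $C_1\times C_2\times C_3$ and minimises $\Phi_{\eps_n}$ over the larger box $Z_1\times Z_2\times Z_3$. It is therefore a minimiser over $C_1\times C_2\times C_3$. For even $n$ the cycle and its support lie in the plane $z=h$, which is at distance at least $1$ from $\bar c^{k_n}$. Since $\|\bx-\by\|\geq|\bar x-\bar y|$ for all triples $\bx,\by$, this proves (ii). \qed

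\begin{remark}\label{rem:one}
The constant $1$ is optimal. Take any three compact convex sets with $S=\{0\}\times[-1,1]$. By Theorem \ref{thm:shape}(i), every cluster point of the supports as $\eps\downarrow0$ minimises $V$. It is thus a vertical translate, by at most $1$, of the triple $(\Pi_{C_j}(0))_j$, which is the unique minimiser of $\|\bx\|^2$. On these problems, no family of objectives has a better asymptotic guarantee than the one that always selects the midpoint of $S$.
\end{remark}

\begin{remark}\label{rem:seq}
For arbitrary families one cannot obtain a failure for all small $\eps$. There are continuum many boxes in $(\R^3)^3$, so we may assign to each box its own coset of $\mathbb{Q}$ in $\R$. For $\eps\in(0,1]$ in that coset, let $\Phi_\eps$ be the distance to the set of supports of the $\eps$-cycles of that box. The resulting family is exact on each box for arbitrarily small values of $\eps$.
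\end{remark}

\section{Proof of Theorem \ref{thm:shape}}\label{sec:shape}

We return to the setting of \S\ref{sec:shapes}. With $\sigma$ as in \eqref{eq:sigma}, we prove both assertions for
$$
\rho=\sigma/\kappa,\qquad\text{where }\kappa=\sqrt{1+\sigma^2}.
$$
For equal parameters, \eqref{eq:equal} shows that this is the constant in the theorem.

\subsection*{The upper bound}
Let $\bx$ minimise $V$ over the box, let $\bw$ be a support, and put $\bg=G(\bw)$. The optimality of $\bx$ gives $\langle\tilde\bx,\tilde\bw-\tilde\bx\rangle\geq0$, and hence
$$
\|\tilde\bw-\tilde\bx\|^2\leq\|\tilde\bw\|^2-\|\tilde\bx\|^2 .
$$
By \eqref{eq:VI} and \eqref{eq:skew} we have $\langle\bg,\tilde\bx\rangle\geq\|\bg\|^2$, so $\|\tilde\bx\|\geq\|\bg\|$. By \eqref{eq:skew} and Proposition \ref{prop:norm}, $\|\bg\|\geq\|\tilde\bw\|/\kappa$. Since $1-\kappa^{-2}=\rho^2$, assertion (i) follows.

\subsection*{The lower bound}
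We work in a three-dimensional subspace of $\HH$, identified with $\CC\times\R$. Suppose that (ii) fails for some objective $\Phi$ and some $r\in[0,\rho)$. Then on every product of $m$ segments,
\begin{equation}\label{eq:hyp}
\|\tilde\by-\tilde\bw\|\leq r\|\tilde\bw\|\quad\text{for every minimiser $\by$ of $\Phi$ and every support $\bw$}.
\end{equation}
As $r\kappa<\sigma$, we can fix $\beta,\gamma>0$ with
$$
r\kappa<\sigma-\beta,\qquad(1+2\gamma)^2<1+\beta^2 .
$$
In particular $1+2\gamma<\kappa$.

Let $\bq$ be the eigenvector from Proposition \ref{prop:norm}. For $\by\in(\CC\times\R)^m$ define
$$
F(\by)=\sum_j\alpha_jq_j^*y_j'\in\CC .
$$
Since $\bar q=0$ and $\|\bq\|=1$, we have $F(\by)=F(\tilde\by)$ and $|F(\by)|\leq\|\tilde\by\|$. For every $\zeta\in\CC$,
\begin{equation}\label{eq:F}
\sum_j\alpha_j\langle\zeta q_j,y_j'\rangle=\re\big(\zeta^*F(\by)\big).
\end{equation}

Let $L$ be large. All the constants in the $O(\cdot)$ terms below depend only on $m$ and the relaxation parameters. Consider the cylinder and the compact set
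\begin{align*}
B&=\{(v,z)\in\CC\times\R:|v|\leq\kappa\max\nolimits_j|q_j|,\ |z|\leq2L\},\\
T&=\{\by\in B^m:\|\tilde\by\|\leq3\kappa,\ |F(\by)|\geq1+2\gamma\}.
\end{align*}
The set $T$ is nonempty, since it contains $((\kappa q_j,0))_j$.

Each point of $T$ has a neighbourhood in $B^m$ which is a box, and on which $\|\tilde\by\|\leq4\kappa$ and $|F(\by)|\geq1+\gamma$. Finitely many of these boxes cover $T$, and $\Phi$ attains its minimum on their union. We thus obtain $\bx\in B^m$ with
\begin{equation}\label{eq:x}
\|\tilde\bx\|\leq4\kappa,\qquad|F(\bx)|\geq1+\gamma,\qquad\Phi(\bx)\leq\Phi(\by)\quad\text{for all }\by\in T .
\end{equation}

We next construct $m$ nearly vertical segments that start at $\bx$ and end at a support. Let $\zeta=F(\bx)/|F(\bx)|$ and
$$
a_j=\langle\zeta q_j,\;x_j'-(1+i\sigma)\zeta q_j\rangle .
$$
Then $a_j=O(1)$, and by \eqref{eq:F} the weighted mean of these numbers is $\bar a=|F(\bx)|-1\geq\gamma$. Some of the $a_j$ may be negative, and we correct this by slightly tilting the normals.

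Let $z_j$ be the height of $x_j$, so that $z_j-\bar z=O(1)$ by \eqref{eq:x}. Choose $h\in\{-L,L\}$ with $|\bar z-h|\geq L$ and put
$$
t_j=\frac{\bar a-a_j}{\bar z-h}.
$$
The real tuple $\mathbf t$ has weighted mean zero, so $\mathbf s=(I+K)\mathbf t$ is defined. Both $\mathbf t$ and $\mathbf s$ are $O(1/L)$. Set
$$
w_j=\big((1+i\sigma)\zeta q_j,\;h+s_j\big),\qquad C_j=[x_j,w_j].
$$
For large $L$ we have $w_j\in B$ and hence $C_j\subseteq B$. Since $K\bq=i\sigma\bq$, the tuple $\bg=G(\bw)$ has components $g_j=(\zeta q_j,t_j)$. Therefore
$$
\langle g_j,x_j-w_j\rangle=a_j+t_j(z_j-h-s_j)=\bar a+t_j(z_j-\bar z-s_j)\geq\gamma-O(1/L).
$$
For large $L$ this is positive, and by Proposition \ref{prop:support} the tuple $\bw$ is a support for $C_1,\dots,C_m$. Note that
$$
\zeta^*F(\bw)=1+i\sigma,\qquad\|\tilde\bw\|=\kappa+O(1/L),\qquad\|\bg\|\geq1 .
$$

Let $\by$ be any minimiser of $\Phi$ over $C_1\times\dots\times C_m$. For large $L$, \eqref{eq:hyp} gives $\|\tilde\by-\tilde\bw\|\leq\sigma-\beta$. It follows that $\|\tilde\by\|\leq3\kappa$ and
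\begin{equation}\label{eq:im}
\im\big(\zeta^*F(\by)\big)\geq\sigma-\|\tilde\by-\tilde\bw\|\geq\beta .
\end{equation}
Moreover, \eqref{eq:F}, \eqref{eq:VI} and \eqref{eq:skew} yield
$$
\re\big(\zeta^*F(\by)\big)\geq\langle\bg,\tilde\by\rangle-\|\mathbf t\|\,\|\tilde\by\|\geq\|\bg\|^2-O(1/L)\geq1-O(1/L).
$$
Hence $|F(\by)|^2\geq1+\beta^2-O(1/L)$, which exceeds $(1+2\gamma)^2$ for large $L$. Thus $\by\in T$.

By \eqref{eq:x} we now have $\Phi(\bx)\leq\Phi(\by)$. Since $\bx\in C_1\times\dots\times C_m$, the tuple $\bx$ is itself a minimiser over this box, so it satisfies \eqref{eq:im}. But $\zeta^*F(\bx)=|F(\bx)|$ is real. This contradiction proves (ii). \qed

\begin{remark}\label{rem:unequal}
For unequal parameters the proof shows that the weighted least squares objective, with weights proportional to $\tau_j=\eps^{(j)}/(2-\eps^{(j)})$, is optimal when errors are measured in the corresponding weighted norm. Its worst-case relative error is $\sigma/\sqrt{1+\sigma^2}$, where $\sigma$ solves \eqref{eq:sigma}. Geometrically, $\sigma$ is the radius of the circle inscribed in a polygon whose tangent lengths are $\tau_1,\dots,\tau_m$. For three sets, $\sigma^2=\tau_1\tau_2\tau_3/(\tau_1+\tau_2+\tau_3)$.
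\end{remark}

\begin{remark}
The upper bound in Theorem \ref{thm:shape} holds in every dimension. The lower bound uses the third dimension to tilt the normals, and we have not determined the optimal constant in the plane.
\end{remark}

\end{document}
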